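\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hW}{\widehat W}

\title{FRNP: Floored Row-Normalized Preconditioning for\\ Dimension-Free Matrix-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row normalization is a cheap substitute for the orthogonalization step of \textsc{Muon}. Deng et al.\ proved that their optimizer \textsc{RMNP} brings the sum of the row lengths of an $m\times n$ gradient below $\epsilon$ with $O(mL_{\infty,2}\sigma^2\Delta\epsilon^{-4})$ samples. We obtain a stronger conclusion from the same assumptions. We introduce \textsc{FRNP} (Floored Row-Normalized Preconditioning), which puts a floor under the normalizing denominator and selects the floor and the batch size together. It costs $O(mn)$ operations per sample. Its output satisfies the \textsc{RMNP} bound on every set of $k$ rows with $m$ replaced by $k$, for all $k$ at once and without logarithmic factors. As a result, the $\ell_q$ norm of the row lengths can be made small with a dimension-free number of samples for every $q>4/3$, and with a factor $m^{4/q-3}$ for $q<4/3$. Both rates are minimax optimal. Earlier analyses give $m^{2/q-1}$, which is polynomially larger for all $1<q<2$. The results extend to Schatten norms and to heavy-tailed noise. We also prove that \textsc{RMNP} cannot reach these rates under any schedule of step sizes, momenta and batch sizes. In the Frobenius setting, \textsc{RMNP} and \textsc{Muon} need $\Omega(m^2)$ times the minimax number of samples.
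\end{abstract}

\section{Introduction}

Most optimizers for deep networks rescale the gradient before using it. \textsc{AdaGrad} and \textsc{Adam} \cite{duchi,kingma} do this entry by entry, while \textsc{Shampoo} \cite{gupta} and \textsc{Muon} \cite{jordan} act on whole weight matrices. \textsc{Muon} replaces the momentum $V\in\R^{m\times n}$, $m\le n$, by an approximation of $(VV^\top)^{-1/2}V$. Deng et al.\ \cite{deng} keep only the diagonal of $VV^\top$. Their method, \textsc{RMNP} (Algorithm~\ref{alg:rmnp}), divides each row by its length and needs $O(mn)$ operations per step.

The main theorem of \cite{deng} concerns objectives that are $L_{\infty,2}$-smooth with respect to the largest row length, with gradient variance $\sigma^2$ and initial gap $\Delta$. After $T$ samples, the row lengths of the gradient sum to $O((mL_{\infty,2}\sigma^2\Delta/T)^{1/4})$. \textsc{Muon} has the same rate for the sum of the singular values \cite{shen}, and the factor $m$ has since been shown to be unavoidable for that criterion \cite{hubler,zhanglin}. A bound on the sum, however, allows the entire gradient to lie in one row. The lower bounds do not justify this, because their gradients are spread over all $m$ rows.

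We show that such concentration can be excluded at no extra cost in the order of the sample complexity. \textsc{FRNP} (Algorithm~\ref{alg:frnp}) uses $T$ samples and returns a point $\hW$ with
\begin{equation}\label{eq:headline}
\sum_{i\in I}\|\nabla f(\hW)_{i,:}\|_2\le Z\left[\Big(\frac{|I|\,L_{\infty,2}\sigma^2\Delta}{T}\Big)^{1/4}+\Big(\frac{L_{\infty,2}\Delta}{T}\Big)^{1/2}\right]
\quad\text{for all } I\subseteq\{1,\dots,m\},
\end{equation}
where $Z$ is a single random variable with $\E Z=O(1)$. The rate of \cite{deng} is the case $|I|=m$. By \eqref{eq:headline}, the length of the $k$-th longest row decays like $k^{-3/4}$. This produces the threshold $q=4/3$ in Table~\ref{tab:comparison}.

\begin{algorithm}[t]
\caption{\textsc{RMNP} \cite{deng}, with general schedules}\label{alg:rmnp}
\begin{algorithmic}[1]
\REQUIRE $W_1=W_0$, $V_0=0$, step sizes $\eta_t>0$, momenta $\beta_t\in[0,1)$, batch sizes $B_t\ge1$
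\FOR{$t=1$ to $N$}
\STATE $G_t\leftarrow$ mean of $B_t$ stochastic gradients at $W_t$
\STATE $V_t\leftarrow\beta_tV_{t-1}+(1-\beta_t)G_t$
\STATE $W_{t+1}\leftarrow W_t-\eta_t\RN(V_t)$, where $\RN(V)_{i,:}=V_{i,:}/\|V_{i,:}\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{FRNP} (the step $D_j$ and the score $a_j$ are defined in \eqref{eq:score})}\label{alg:frnp}
\begin{algorithmic}[1]
\REQUIRE $W_0$, sample budget $T$, bounds $\Delta$ and $\sigma$, curvature bound $\cL$
\FOR{$J=\lfloor\log_4(T/34)\rfloor$ down to $0$}
\STATE $W\leftarrow W_0$, \ $\rho\leftarrow\Delta/4^J$, \ $j\leftarrow0$, \ $S\leftarrow0$
\WHILE{$S\le24\cdot4^J$}
\STATE $V\leftarrow$ mean of $4^j$ fresh stochastic gradients at $W$, \ $S\leftarrow S+4^j$
\STATE \textbf{if} $a_j(V)\ge1$ \textbf{then} $W\leftarrow W-D_j(V)$, \ $j\leftarrow0$ \hfill(move)
\STATE \textbf{else if} $a_i(V)\ge2-2^{i-j}$ for some $0\le i<j$ \textbf{then} $j\leftarrow0$ \hfill(reset)
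\STATE \textbf{else if} $j<J$ \textbf{then} $j\leftarrow j+1$
\STATE \textbf{else return} $\hW=W$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $\hW=W_0$
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
Work & Smooth & Conv. & Complexity\\
\midrule
\multicolumn{4}{c}{\textit{Earlier upper bounds}}\\
\textsc{RMNP} \cite[Thm.~5.5]{deng} & $L_F$ & $\|\nabla f\|_F$ & $O(m^2)$\\
\textsc{RMNP} \cite[Thm.~5.9]{deng} & $L_{\infty,2}$ & $\|\nabla f\|_{1,2}$ & $O(m)$\\
\textsc{SGD} \cite{ghadimi} & $L_F$ & $\|\nabla f\|_F$ & $O(1)$\\
General norms \cite{pethick,kovalev} & $L_{\infty,2}$ & $\|\nabla f\|_{q,2}$, \ $1\le q\le2$ & $O(m^{2/q-1})$\\
\midrule
\multicolumn{4}{c}{\textit{FRNP}}\\
Thms.~\ref{thm:main}, \ref{thm:minimax} & $L_F$ & $\|\nabla f\|_F$ & $\Theta(1)$\\
Thms.~\ref{thm:rows}, \ref{thm:minimax} & $L_{\infty,2}$ & $\|\nabla f\|_{q,2}$, \ $1\le q<4/3$ & $\Theta(m^{4/q-3})$\\
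Thm.~\ref{thm:rows} & $L_{\infty,2}$ & $\|\nabla f\|_{4/3,2}$ & $O(\log^3 m)$\\
Thms.~\ref{thm:rows}, \ref{thm:minimax} & $L_{\infty,2}$ & $\|\nabla f\|_{q,2}$, \ $q>4/3$ & $\Theta(1)$\\
\midrule
\multicolumn{4}{c}{\textit{RMNP with any schedule}}\\
Thm.~\ref{thm:rmnp} & $L_F$ & $\|\nabla f\|_{q,2}$, any $q$ & $\Omega(m^2)$\\
Thm.~\ref{thm:rmnp} & $L_{\infty,2}$ & $\|\nabla f\|_{q,2}$, any $q$ & $\Omega(m)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for small $\epsilon$, in units of $L\sigma^2\Delta\epsilon^{-4}$, where $L$ is the listed constant. The symbol $\Theta$ marks a rate that is minimax optimal for large $n$. Constants may depend on $q$.}
\label{tab:comparison}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item \textbf{One Point That Is Stationary at Every Scale.} We bound the derivative at the output of \textsc{FRNP} in all directions at once, each in terms of the curvature and the noise in that direction. This gives \eqref{eq:headline} and implies all three complexity bounds of \cite{deng}.
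\item \textbf{Minimax Dimension Dependence.} We determine the optimal sample complexity for every $q\neq4/3$, for both row norms and Schatten norms. When the noise has only $p$ moments, the threshold becomes $(3p-2)/(2p-1)$.
\item \textbf{A Lower Bound for \textsc{RMNP} and \textsc{Muon}.} The factors $m^2$ and $m$ of \cite{deng} cannot be removed by tuning, even if only the longest row of the gradient is required to be short. A change of algorithm is therefore necessary.
\end{itemize}

\section{Related Work}

\paragraph{Row Normalization Optimizers}
Block normalization is steepest descent for a mixed norm \cite{balles}, and it belongs to the family of methods defined by linear minimization over a norm ball \cite{pethick,kovalev}. Deng et al.\ \cite{deng} motivate the row-wise case by the block structure of Transformer Hessians. \textsc{Nora} \cite{nora} adds a row-wise projection and follows their descent argument.

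\paragraph{Clipped Updates and Adaptive Sampling}
Our update direction is row-wise clipping, which is not new. Soft sign and spectral clipping rules appear in \cite{softsign,musec}, and \cite{massena} adapts a Schatten exponent during training. Increasing the batch until a test succeeds is also classical \cite{byrd}. It is used in stochastic trust-region methods \cite{ha}, and \cite{naganuma} adapts the batch size for sign and spectral descent. Our reset rule compares estimates across scales in the spirit of Lepski's method \cite{lepski}. What we add is the coupling of the clipping level to the batch size, and the simultaneous guarantee that results.

\paragraph{Convergence Analysis and Lower Bounds}
The Euclidean minimax rate is due to \cite{ghadimi,arjevani}. H\"ubler, Pethick and Sra \cite{hubler} and Zhang and Lin \cite{zhanglin} prove that \textsc{Muon} is optimal for nuclear-norm stationarity under spectral smoothness. These are the results closest to ours. They measure stationarity in the dual of the smoothness norm, as do the algorithm-specific lower bounds of \cite{tao1,tao2}. A deterministic $\Omega(m\epsilon^{-2})$ bound for \textsc{NorMuon} is proved in \cite{puzzle}. Our lower bound for \textsc{RMNP} borrows three ideas: hiding a gradient behind a rare event \cite{arjevani}, the bias of normalization under skewed noise \cite{karimireddy,cutkosky}, and the construction of hard instances by smooth interpolation \cite{drori}.

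\section{Method}

\subsection{\textsc{FRNP} Preconditioner}\label{sec:method}

A \emph{curvature bound} for $f$ is a continuous function $\cL$, positive away from $0$ and with $\cL(cD)=c^2\cL(D)$ for $c\in\R$, such that
\begin{equation}\label{eq:curv}
f(W+D)\le f(W)+\ip{\nabla f(W)}{D}+\tfrac12\cL(D)\qquad\text{for all }W,D.
\end{equation}
The main example is $\cL(D)=L_{\infty,2}\|D\|_{\infty,2}^2$, where $\|D\|_{\infty,2}$ is the largest row length.

Each sample is given a price $\rho$, so a step computed from $b_j=4^j$ samples should lower $f$ by about $\rho b_j$. A step $D$ loses $\cL(D)/2$ to curvature and about $\sigma\|D\|_F/\sqrt{b_j}$ to noise. We allow those steps for which both losses are below the price:
\begin{equation}\label{eq:score}
\begin{gathered}
\cK_j=\Big\{D:\ \cL(D)\le\rho b_j,\ \ \sigma\|D\|_F\le\tfrac1{32}\rho b_j^{3/2}\Big\},\\
D_j(V)\in\operatorname*{arg\,max}_{D\in\cK_j}\ip VD,\qquad a_j(V)=\frac{\ip{V}{D_j(V)}}{\rho b_j}.
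\end{gathered}
\end{equation}
Ties are broken by any measurable rule.

In the main example, put $\eta_j=\sqrt{\rho b_j/L_{\infty,2}}$ and $k_j=\rho L_{\infty,2}b_j^2/(32\sigma)^2$. Then
\begin{equation}\label{eq:floor}
D_j(V)=\eta_j\RN_\lambda(V),\qquad \RN_\lambda(V)_{i,:}=\frac{V_{i,:}}{\max\{\|V_{i,:}\|_2,\lambda\}},
\end{equation}
where $0/0=0$ and $\lambda\ge0$ is the smallest floor with $\|\RN_\lambda(V)\|_F^2\le k_j$. Indeed, \eqref{eq:floor} maximizes $\ip VD-\frac{\lambda}{2\eta_j}\|D\|_F^2$ over $\|D\|_{\infty,2}\le\eta_j$, row by row, and the Frobenius constraint is active when $\lambda>0$. The choice $\lambda=0$ gives the \textsc{RMNP} direction. A small batch may move only a few rows at full length, and a large batch may move many. After the row lengths are sorted, each score takes $O(m)$ operations, so the cost per sample is $O(mn)$. For the spectral norm, the same rule is applied to the singular values.

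Algorithm~\ref{alg:frnp} quadruples the batch until a step pays for itself. A small batch can miss a good step by chance, so every larger batch rechecks the lower levels and resets if it finds one. The reset threshold $2-2^{i-j}$ increases with $j$. For this reason a reset can occur only after an unusually large estimation error, and the analysis needs no union bound over levels or iterates.

\subsection{Analysis of \textsc{RMNP} Preconditioner}

We explain informally why the floor is needed. The proof is in Appendix~\ref{app:rmnp}. Suppose that one row of the gradient has length $\epsilon$ and that about $m$ others have length $\epsilon/m$. \textsc{RMNP} moves all of them at the same speed. If the short rows move uphill, they cancel the progress made in the long row. Noise of variance $\sigma^2$ can hide the short rows for about $m\sigma^2/\epsilon^2$ samples at a time. Once they are revealed, an $L_F$-smooth function can reverse their slope while conceding a decrease of only about $\epsilon^2/(mL_F)$. A total decrease of $\Delta$ then takes about $m^2L_F\sigma^2\Delta\epsilon^{-4}$ samples.

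\section{Non-Convex Convergence}

\subsection{Notation}

Matrices lie in $\R^{m\times n}$ with $m\le n$, and $\ip AB=\operatorname{Tr}(A^\top B)$. We write $\|A\|_{q,2}$ for the $\ell_q$ norm of the row lengths $\|A_{i,:}\|_2$, and $\|A\|_{[k]}$ for the sum of the $k$ largest row lengths. Thus $\|A\|_{2,2}=\|A\|_F$ and $\|A\|_{[m]}=\|A\|_{1,2}$. The Schatten norm $\|A\|_{S_q}$ is the $\ell_q$ norm of the singular values. Throughout, $T$ counts single stochastic gradients.

\subsection{Assumptions}

Apart from the optional case (c), these are the assumptions of \cite{deng}, stated for single samples.

\begin{assumption}[Lipschitz Gradient]\label{as:lip}
At least one of the following holds for all $W,W'$, with a positive constant:

\textbf{(a)} $\|\nabla f(W)-\nabla f(W')\|_F\le L_F\|W-W'\|_F$;

\textbf{(b)} $\|\nabla f(W)-\nabla f(W')\|_{1,2}\le L_{\infty,2}\|W-W'\|_{\infty,2}$;

\textbf{(c)} $\|\nabla f(W)-\nabla f(W')\|_{S_1}\le L_*\|W-W'\|_{S_\infty}$.
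\end{assumption}

\begin{assumption}[Unbiased Gradient Estimator]\label{as:unb}
Given the past, a stochastic gradient $G$ drawn at $W$ has mean $\nabla f(W)$.
\end{assumption}

\begin{assumption}[Bounded Gradient Variance]\label{as:var}
Given the past, $\E\|G-\nabla f(W)\|_F^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Lower Bound]\label{as:low}
With $f^*=\inf f$, we have $f(W_0)-f^*\le\Delta$, where $\Delta>0$.
\end{assumption}

Integration along a segment shows that (a), (b) and (c) give the curvature bounds $L_F\|D\|_F^2$, $L_{\infty,2}\|D\|_{\infty,2}^2$ and $L_*\|D\|_{S_\infty}^2$. The minimum of two curvature bounds is again a curvature bound. The \emph{spectral version} of a statement is obtained by replacing (b) by (c), $L_{\infty,2}$ by $L_*$, and row lengths by singular values.

\subsection{Main Results}

The first theorem controls all directional derivatives at the output.

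\begin{theorem}[Convergence in All Directions]\label{thm:main}
Let $\cL$ be a curvature bound for the differentiable function $f$, and let Assumptions~\ref{as:unb}--\ref{as:low} hold. For every $T\ge1$, Algorithm~\ref{alg:frnp} uses at most $T$ samples. There is a random variable $Z\ge0$ with $\E Z\le240$ such that
\begin{equation}\label{eq:main}
\ip{\nabla f(\hW)}{D}\le Z\left[\Big(\frac{\cL(D)\,\|D\|_F^2\,\sigma^2\Delta}{T}\Big)^{1/4}+\Big(\frac{\cL(D)\,\Delta}{T}\Big)^{1/2}\right]\qquad\text{for all }D\in\R^{m\times n}.
\end{equation}
\end{theorem}

\begin{remark}[Complexity for Theorem~\ref{thm:main}]
Under Assumption~\ref{as:lip}(a), take $\cL\le L_F\|\cdot\|_F^2$. The choice $D=\nabla f(\hW)$ gives $\E\|\nabla f(\hW)\|_F\le\epsilon$ with $O(L_F\sigma^2\Delta\epsilon^{-4}+L_F\Delta\epsilon^{-2})$ samples. This is the rate of \textsc{SGD}, and its leading term is $m^2$ times smaller than in \cite[Thm.~5.5]{deng}. The choice $D=\RN(\nabla f(\hW))$ recovers the complexity of \cite[Thm.~5.7]{deng} from the same run.
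\end{remark}

We next specialize to the geometry of \cite[Thm.~5.9]{deng}.

\begin{theorem}[$\|\cdot\|_{q,2}$-Convergence]\label{thm:rows}
Under Assumptions~\ref{as:lip}(b) and \ref{as:unb}--\ref{as:low}, run Algorithm~\ref{alg:frnp} with a curvature bound $\cL\le L_{\infty,2}\|\cdot\|_{\infty,2}^2$. Put $A=(L_{\infty,2}\sigma^2\Delta/T)^{1/4}$ and $A'=(L_{\infty,2}\Delta/T)^{1/2}$. With $Z$ as in Theorem~\ref{thm:main}, for all $1\le k\le m$ and all $q\in[1,\infty]$,
\[
\|\nabla f(\hW)\|_{[k]}\le Z\big(k^{1/4}A+A'\big),\qquad
\|\nabla f(\hW)\|_{q,2}\le Z\Big(\big\|(i^{-3/4})_{i\le m}\big\|_q\,A+A'\Big).
\]
The spectral version also holds.
\end{theorem}

\begin{remark}[Complexity for Theorem~\ref{thm:rows}]
For fixed $q$, we obtain $\E\|\nabla f(\hW)\|_{q,2}\le\epsilon$ with
\begin{equation}\label{eq:complexity}
T=O\left(M_q\,\frac{L_{\infty,2}\sigma^2\Delta}{\epsilon^4}+\frac{L_{\infty,2}\Delta}{\epsilon^2}\right),\qquad
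M_q=\begin{cases}m^{4/q-3},&1\le q<4/3,\\(1+\log m)^3,&q=4/3,\\1,&q>4/3.\end{cases}
\end{equation}
The algorithm does not depend on $k$ or $q$.
\end{remark}

A direct lifting of the Euclidean lower bound of \cite{arjevani} shows that these rates are optimal.

\begin{theorem}[Minimax Optimality]\label{thm:minimax}
There is a universal $c>0$ with the following property. Let $1\le k\le m$, $q\in[1,\infty]$ and $0<\epsilon\le c\sqrt{L_{\infty,2}\Delta}$, and let $n$ be sufficiently large. Suppose that a randomized algorithm uses $T$ samples and guarantees $\E\|\nabla f(\hW)\|_{[k]}\le\epsilon$ on every instance that satisfies Assumptions~\ref{as:lip}(b) and \ref{as:unb}--\ref{as:low}. Then
\[
T+1\ge c\big(kL_{\infty,2}\sigma^2\Delta\epsilon^{-4}+L_{\infty,2}\Delta\epsilon^{-2}\big).
\]
The same is true for the guarantee $\E\|\nabla f(\hW)\|_{q,2}\le k^{1/q-1}\epsilon$. The spectral version also holds.
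\end{theorem}

\begin{remark}[Complexity for Theorem~\ref{thm:minimax}]
The choices $k=m$ and $k=1$ match \eqref{eq:complexity} for every $q\ne4/3$ and small $\epsilon$. For each $k$, the single output of \textsc{FRNP} is therefore as good, up to a constant, as that of the best method designed for this $k$. Since (b) implies (a) with the same constant, the Frobenius rate is optimal too.
\end{remark}

The method also tolerates heavy tails, after a change of exponents described in Appendix~\ref{app:notation}.

\begin{theorem}[Heavy-Tailed Noise]\label{thm:heavy}
Let $p\in(1,2]$ and $\mu=\frac{p-1}{3p-2}$. Let Assumptions~\ref{as:lip}(b), \ref{as:unb} and \ref{as:low} hold. Suppose that, given the past, the samples of a batch are independent and satisfy $\E\|G-\nabla f(W)\|_{p,2}^p\le\sigma^p$. Then a variant of Algorithm~\ref{alg:frnp} uses at most $T$ samples and achieves
\[
\|\nabla f(\hW)\|_{q,2}\le Z\left[\big\|(i^{\mu-1})_{i\le m}\big\|_q\Big(\frac{L_{\infty,2}\,\sigma^{p/(p-1)}\Delta}{T}\Big)^{\mu}+\Big(\frac{L_{\infty,2}\Delta}{T}\Big)^{1/2}\right]
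\]
for all $q\in[1,\infty]$, where $\E Z$ is bounded in terms of $p$ alone. The spectral version also holds.
\end{theorem}

\begin{remark}[Complexity for Theorem~\ref{thm:heavy}]
The bound is dimension-free for $q>\frac{3p-2}{2p-1}$. Below this threshold, the leading term of the complexity has the factor $m^{1-(1-1/q)/\mu}$. In the spectral version this factor is optimal. By \cite[Thm.~3.1]{zhanglin}, for small $\epsilon$ and large $n$, every randomized method that sees only stochastic gradients needs $\Omega(mL_*\sigma^{p/(p-1)}\Delta\epsilon^{-1/\mu})$ samples to reach $\E\|\nabla f\|_{S_1}\le\epsilon$, even when the moment bound holds in the larger norm $S_1$. It remains to use $\|\cdot\|_{S_1}\le m^{1-1/q}\|\cdot\|_{S_q}$.
\end{remark}

Theorems~\ref{thm:main}--\ref{thm:heavy} are proved in Appendix~\ref{app:upper}. The last result, proved in Appendix~\ref{app:rmnp}, shows that no better analysis of \textsc{RMNP} could give Theorem~\ref{thm:rows}.

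\begin{theorem}[Lower Bound for \textsc{RMNP} and \textsc{Muon}]\label{thm:rmnp}
Let $m\ge5$ and $0<\epsilon\le\frac12\sqrt{L_F\Delta}$. Fix batch sizes $B_1,\dots,B_N$ with sum $T$ and momenta $\beta_t\in[0,1)$, and let $n\ge CmT^2$ for a universal constant $C$. Let each $\eta_t$ be any positive continuous function of $G_1,\dots,G_t$. Suppose that
\[
T\le10^{-5}\,m^2L_F\sigma^2\Delta\epsilon^{-4}\qquad\text{or}\qquad N\le10^{-5}\,mL_F\Delta\epsilon^{-2}.
\]
Then there is an objective $f(W)=\E f(W;\xi)$, with i.i.d.\ samples $\xi$ and stochastic gradients $\nabla f(W;\xi)$, that satisfies Assumptions~\ref{as:lip}(a) and \ref{as:unb}--\ref{as:low} and on which Algorithm~\ref{alg:rmnp} has
\[
\mathbb P\Big(\min_{t\le N+1}\|\nabla f(W_t)\|_{\infty,2}\ge\epsilon\Big)\ge\frac12 .
\]
The same holds for exact \textsc{Muon}, in which $\RN(V)$ is replaced by $(VV^\top)^{-1/2}V$.
\end{theorem}

\begin{remark}[Complexity for Theorem~\ref{thm:rmnp}]
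Every norm $\|\cdot\|_{q,2}$ or $\|\cdot\|_{S_q}$ dominates $\|\cdot\|_{\infty,2}$. Hence the factor $m^2$ in \cite[Thm.~5.5]{deng} is exact for \textsc{RMNP}, and that bound is minimax optimal in $\epsilon$ but not in $m$. Moreover, (a) implies (b) and (c) with the constant $mL_F$. For small $\epsilon$, \textsc{RMNP} thus needs $\Omega(mL_{\infty,2}\sigma^2\Delta\epsilon^{-4})$ samples for every $q$, and \textsc{Muon} needs $\Omega(mL_*\sigma^2\Delta\epsilon^{-4})$. For $q>4/3$, \textsc{FRNP} saves the full factor $m$.
\end{remark}

\subsection{Comparison with Related Work}

Consider $\|\cdot\|_{q,2}$-stationarity under Assumption~\ref{as:lip}(b), with $1\le q\le2$. The dimension factor is $m$ for \textsc{RMNP}, and norm comparison gives $m^{4/q-2}$ for \textsc{SGD}. The best bound we can extract from earlier work comes from steepest descent in the norm dual to $\|\cdot\|_{q,2}$ \cite{pethick,kovalev}; see also \cite[Eq.~(3)]{hubler}. Its smoothness constant is at most $L_{\infty,2}$, and converting the noise costs $m^{2/q-1}$. Theorem~\ref{thm:rows} matches this bound at $q=1$ and $q=2$, where it is optimal, and improves it by a power of $m$ everywhere in between. The gain approaches $\sqrt m$ near $q=4/3$. In the heavy-tailed setting, \cite[Cor.~3.2]{hubler} is dimension-free for $q\ge p$. Our threshold $\frac{3p-2}{2p-1}$ is strictly smaller than $p$.

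For one fixed $k$, general-norm methods already give the rate of Theorem~\ref{thm:rows} in $\|\cdot\|_{[k]}$. They use a different step, and return a different point, for each $k$. The improvement comes from meeting all of these bounds at one point.

\section{Conclusion}

\textsc{FRNP} couples a floor on the row lengths to the batch size. \textbf{Algorithmically}, it keeps the $O(mn)$ cost per sample of \textsc{RMNP}. \textbf{Theoretically}, it attains the minimax dimension dependence for all $q\neq4/3$ in one run, which no schedule for \textsc{RMNP} or \textsc{Muon} can do.

Some limitations remain. There is a logarithmic gap at $q=4/3$. The guarantee concerns the returned point rather than an average over the iterates, and the method needs upper bounds on the curvature, $\sigma$ and $\Delta$. The lower bounds use wide matrices. All results are worst-case statements, and we have run no experiments.

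\begin{thebibliography}{99}\small
\bibitem{duchi} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{kingma} D. Kingma, J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{gupta} V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{deng} S. Deng, Z. Ouyang, T. Pang, Z. Liu, R. Jin, S. Yu, Y. Yang. RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.
\bibitem{shen} W. Shen et al. On the convergence analysis of Muon. arXiv:2505.23737, 2025.
\bibitem{hubler} F. H\"ubler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
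\bibitem{zhanglin} J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
\bibitem{ghadimi} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{pethick} T. Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem{kovalev} D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
\bibitem{balles} L. Balles, F. Pedregosa, N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
\bibitem{nora} J. Yuan, J. Zou, S. Wang, Y. Liu, F. Nie. Nora: Normalized orthogonal row alignment for scalable matrix optimizer. arXiv:2605.03769, 2026.
\bibitem{softsign} D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, A. Beznosikov. Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling. arXiv:2605.31371, 2026.
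\bibitem{musec} Z. Liu, M. Wang, L. Luo. Musec: Momentum spectral clipping for stable Muon-type training. arXiv:2609.11655, 2026.
\bibitem{massena} T. Massena, C. Friedrich, M. Serrurier. From SGD to Muon: Adaptive optimization via Schatten-$p$ norms. arXiv:2605.19781, 2026.
\bibitem{byrd} R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. \emph{Math. Program.}, 2012.
\bibitem{ha} Y. Ha, S. Shashaani, R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.
\bibitem{naganuma} H. Naganuma et al. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001, 2026.
\bibitem{lepski} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1991.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
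\bibitem{tao1} H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
\bibitem{tao2} H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
\bibitem{puzzle} J. Zhang, T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{cutkosky} A. Cutkosky, H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{drori} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{mccarthy} C. McCarthy. $c_p$. \emph{Israel J. Math.}, 1967.
\bibitem{baraniuk} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 2008.
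\bibitem{wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 1973.
\bibitem{azagra} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorems}\label{app:upper}

\subsection{Notation and Assumptions}\label{app:notation}

We treat bounded variance and heavy tails together. Let $\|\cdot\|_\circ$ be a norm with dual $\|\cdot\|_\bullet$, and let $\gamma\in(0,\frac12]$. Besides \eqref{eq:curv} and Assumption~\ref{as:low}, we assume only that the mean $V$ of $b$ fresh samples at $W$ satisfies
\begin{equation}\label{eq:noise}
\E\big[\|V-\nabla f(W)\|_\circ\,\big|\,\text{past}\big]\le\sigma b^{-\gamma}.
\end{equation}
Put $\theta=4^{-\gamma}$ and $\kappa=(1-\theta)/16\le1/32$. In Algorithm~\ref{alg:frnp}, use the reset threshold $2-\theta^{j-i}$ and the sets
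\[
\cK_j=\{D:\ \cL(D)\le\rho b_j,\ \ \sigma\|D\|_\bullet\le\kappa\rho b_j^{1+\gamma}\}.
\]
For the Frobenius norm and $\gamma=\frac12$, this is Algorithm~\ref{alg:frnp} as stated. In that case \eqref{eq:noise} follows from Assumptions~\ref{as:unb} and \ref{as:var}, because martingale differences are orthogonal.

A \emph{stage} is one pass of the outer loop. A \emph{test} is one pass of the inner loop, and $j$ is its \emph{level}. A \emph{sweep} is a maximal run of consecutive tests of levels $0,1,\dots,j$ within a stage. It takes place at one point $W$ and uses at most $\frac43b_j$ samples. Within a sweep, $V_j$ denotes the estimate at level $j$, and
\[
e_j=b_j^\gamma\,\|V_j-\nabla f(W)\|_\circ/\sigma .
\]
Each $\cK_i$ is compact and symmetric, so $a_i$ is a seminorm. The second constraint in $\cK_i$ gives
\begin{equation}\label{eq:err}
a_i\big(V_j-\nabla f(W)\big)\le\kappa\,\theta^{j-i}e_j\qquad(i\le j).
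\end{equation}

For a fixed stage, let $S$ be its total number of samples, $W_{\rm end}$ its last point, and $X$ the sum of $b_je_j$ over all its tests. In Lemmas~\ref{lem:stage} and \ref{lem:return}, expectations are conditional on everything before the stage. The past determines whether a test takes place and what its level is, and the number of tests is bounded. Hence \eqref{eq:noise} yields
\begin{equation}\label{eq:wald}
\E X\le\E S\le25b_J.
\end{equation}
Finally, define
\[
\omega_\rho(D)=\max\left\{(\rho\cL(D))^{\frac12},\ (\rho\cL(D))^{\frac{\gamma}{1+2\gamma}}\Big(\frac{\sigma\|D\|_\bullet}{\kappa}\Big)^{\frac1{1+2\gamma}}\right\},\qquad
Z_\rho(W)=\sup_{D\ne0}\frac{\ip{\nabla f(W)}{D}}{\omega_\rho(D)}.
\]
Applying \eqref{eq:curv} to $-tD$ and optimizing over $t$ gives
\begin{equation}\label{eq:gap}
\ip{\nabla f(W)}{D}\le\sqrt{2\cL(D)\,(f(W)-f^*)}.
\end{equation}

\subsection{Proof of Lemmas}

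\begin{lemma}\label{lem:path}
Every realization of a stage satisfies
\[
S\le\frac{8}{3\rho}\big(f(W_0)-f(W_{\rm end})\big)+\frac X3+\frac43b_J,
\qquad f(W_{\rm end})\le f(W_0)+\kappa\rho X.
\]
\end{lemma}

\begin{proof}
Consider a sweep at $W$ that ends at level $j$, and let $W^+$ be the point after it. We claim that if it ends with a move or a reset, then
\begin{equation}\label{eq:sweep}
\frac43b_j\le\frac8{3\rho}\big(f(W)-f(W^+)\big)+\frac13\sum_{i\le j}b_ie_i .
\end{equation}

Suppose that it ends with a move, and let $D=D_j(V_j)$. Since $a_j(V_j)\ge1$, \eqref{eq:err} gives $\ip{\nabla f(W)}{D}\ge\rho b_j(1-\kappa e_j)$. By \eqref{eq:curv} and $\cL(D)\le\rho b_j$,
\begin{equation}\label{eq:descent}
f(W)-f(W^+)\ge\rho b_j\big(\tfrac12-\kappa e_j\big).
\end{equation}
Multiplying by $8/(3\rho)$ proves \eqref{eq:sweep}, because $8\kappa\le1$.

Suppose that it ends with a reset. Then $W^+=W$ and $a_i(V_j)\ge2-\theta^{j-i}$ for some $i<j$. The preceding test caused neither a move nor a reset, so $a_i(V_{j-1})<2-\theta^{j-1-i}$. For $i=j-1$ this is the failed condition for a move. Subtracting and using \eqref{eq:err},
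\[
\theta^{j-1-i}(1-\theta)<a_i(V_j-V_{j-1})\le\kappa\,\theta^{j-1-i}(e_j+e_{j-1}).
\]
Thus $e_j+e_{j-1}>16$. It follows that $\frac43b_j\le\frac1{12}b_je_j+\frac13b_{j-1}e_{j-1}$, which proves \eqref{eq:sweep}.

Only the last sweep of the stage can end in another way. It then uses at most $\frac43b_J$ samples and leaves $W$ unchanged. Summing \eqref{eq:sweep} gives the first inequality. Summing \eqref{eq:descent} over the moves gives the second.
\end{proof}

\begin{lemma}\label{lem:stage}
A stage satisfies $\E X\le\E S\le6b_J$ and $\E f(W_{\rm end})-f^*\le\frac{19}{16}\Delta$. It returns a point with probability at least $3/4$.
\end{lemma}

\begin{proof}
We have $f(W_0)-f(W_{\rm end})\le\Delta=\rho b_J$. Lemma~\ref{lem:path} and \eqref{eq:wald} give $\E S\le4b_J+\E S/3$, so $\E S\le6b_J$. The second inequality of Lemma~\ref{lem:path} then gives $\E f(W_{\rm end})-f^*\le(1+6\kappa)\Delta$. A stage that does not return has $S>24b_J$, which has probability at most $1/4$ by Markov's inequality.
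\end{proof}

\begin{lemma}\label{lem:return}
Let $\mathcal R$ be the event that the stage returns. Then $\E[Z_\rho(W_{\rm end})\mathbf 1_{\mathcal R}]\le6$.
\end{lemma}

\begin{proof}
Write $g=\nabla f(W_{\rm end})$. On $\mathcal R$, the last test has level $J$ and $a_i(V_J)<2$ for all $i\le J$. Its error satisfies $b_Je_J\le X$. By \eqref{eq:err},
\[
a_i(g)\le2+\kappa X/b_J\qquad(0\le i\le J).
\]
Fix $D\neq0$ and put
\[
\tau=\max\left\{1,\Big(\frac{\sigma\|D\|_\bullet}{\kappa\sqrt{\rho\cL(D)}}\Big)^{\frac2{1+2\gamma}}\right\},\qquad\text{so that}\qquad\omega_\rho(D)=\sqrt{\rho\tau\cL(D)}.
\]
If $\tau\le b_J$, choose $i\le J$ with $\tau\le b_i\le4\tau$ and set $t=\sqrt{\rho b_i/\cL(D)}$. Then $\cL(tD)=\rho b_i$ and
\[
\sigma\|tD\|_\bullet=\rho\sqrt{b_i}\,\frac{\sigma\|D\|_\bullet}{\sqrt{\rho\cL(D)}}\le\kappa\rho\sqrt{b_i}\,\tau^{\frac12+\gamma}\le\kappa\rho b_i^{1+\gamma}.
\]
So $tD\in\cK_i$, and $\ip gD\le a_i(g)\rho b_i/t\le2a_i(g)\,\omega_\rho(D)$. If $\tau>b_J$, then $\omega_\rho(D)\ge\sqrt{\Delta\cL(D)}$ and we use \eqref{eq:gap}. Together, the two cases show that on $\mathcal R$
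\[
Z_\rho(W_{\rm end})\le4+\frac{2\kappa X}{b_J}+\sqrt{\frac{2(f(W_{\rm end})-f^*)}{\Delta}}.
\]
By Lemma~\ref{lem:stage} and Jensen's inequality, the right side has mean at most $4+\frac38+\sqrt{19/8}<6$.
\end{proof}

\begin{lemma}\label{lem:whole}
Let $T\ge34$. The algorithm uses at most $T$ samples, and $\E Z_{136\Delta/T}(\hW)\le12$.
\end{lemma}

\begin{proof}
Let $J_0=\lfloor\log_4(T/34)\rfloor$ and $\rho_0=\Delta/4^{J_0}\le136\Delta/T$. The stages use at most $25\sum_{J\le J_0}4^J\le34\cdot4^{J_0}\le T$ samples. Since $Z_\rho$ is nonincreasing in $\rho$, it suffices to bound $\E Z_{\rho_0}(\hW)$.

By Lemma~\ref{lem:stage}, stage $J_0-h$ is reached with probability at most $4^{-h}$. Its price is $\rho=4^h\rho_0$. Both exponents of $\rho$ in $\omega_\rho$ are at most $\frac12$, so $Z_{\rho_0}\le2^hZ_\rho$. The last line of the algorithm is reached with probability at most $4^{-J_0-1}$, and \eqref{eq:gap} gives $Z_{\rho_0}(W_0)\le2^{J_0}\sqrt2$. By Lemma~\ref{lem:return},
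\[
\E Z_{\rho_0}(\hW)\le6\sum_{h=0}^{J_0}2^{-h}+\frac{\sqrt2}{4}\,2^{-J_0}\le12.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:major}
Let $z_1\ge\dots\ge z_m\ge0$, $\mu\in(0,1)$ and $A,A'\ge0$. If $z_1+\dots+z_k\le k^\mu A+A'$ for all $k$, then $\|z\|_q\le\|(i^{\mu-1})_{i\le m}\|_q\,A+A'$ for all $q\in[1,\infty]$.
\end{lemma}

\begin{proof}
Put $h_i=i^{\mu-1}A+A'\mathbf 1_{i=1}$. Then $h_1+\dots+h_k\ge k^\mu A+A'$ for every $k$. There is a nonnegative, nonincreasing vector $w$ of unit dual norm with $\|z\|_q=\ip zw$. Summation by parts gives $\ip zw\le\ip hw\le\|h\|_q$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:rows}, \ref{thm:minimax} and \ref{thm:heavy}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<34$, then $\hW=W_0$, and \eqref{eq:gap} gives \eqref{eq:main} with $Z=\sqrt{68}$. Otherwise apply Lemma~\ref{lem:whole} with the Frobenius norm, $\gamma=\frac12$ and $\kappa=\frac1{32}$. Both $136^{1/2}$ and $136^{1/4}\,32^{1/2}$ are below $20$. Hence $\omega_{136\Delta/T}(D)$ is at most $20$ times the bracket in \eqref{eq:main}. Take $Z=20Z_{136\Delta/T}(\hW)$.
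\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $g=\nabla f(\hW)$. Let $D$ agree with $\RN(g)$ on the $k$ longest rows of $g$ and vanish elsewhere. Then $\ip gD=\|g\|_{[k]}$, $\|D\|_{\infty,2}\le1$ and $\|D\|_F^2\le k$. So \eqref{eq:main} gives the first bound. Lemma~\ref{lem:major} with $\mu=\frac14$ gives the second. For the spectral version, take $D=\sum_{i\le k}u_iv_i^\top$, where $u_i,v_i$ are the leading singular vectors of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use the following result \cite[Thm.~3]{arjevani}. There is a universal $c>0$ such that, for $\epsilon\le c\sqrt{L\Delta}$ and sufficiently large $d$, every randomized algorithm needs in the worst case at least $c(Ls^2\Delta\epsilon^{-4}+L\Delta\epsilon^{-2})$ queries to reach a query point with $\E\|\nabla F\|_2\le\epsilon$. The worst case is over $F:\R^d\to\R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$, and over unbiased oracles of variance at most $s^2$.

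Take $L=L_{\infty,2}$, $s^2=k\sigma^2$, $n\ge kd$ and, by translation, $W_0=0$. Let $W^{(i)}\in\R^d$ be the part of row $i$ in the $i$-th block of $d$ columns, and set
\[
f(W)=F(\bar W),\qquad\bar W=\frac1k\sum_{i\le k}W^{(i)}.
\]
The gradient of $f$ equals $\nabla F(\bar W)/k$ in each of these $k$ blocks and vanishes elsewhere. Lift the oracle in the same way. Its variance is at most $s^2/k=\sigma^2$. We have
\[
\|\nabla f(W)-\nabla f(W')\|_{1,2}=\|\nabla F(\bar W)-\nabla F(\bar W')\|_2\le L\|W-W'\|_{\infty,2},
\]
and $\|\nabla f\|_{[k]}=k^{1-1/q}\|\nabla f\|_{q,2}=\|\nabla F\|_2$. An algorithm for $f$ therefore gives one for $F$ with $T+1$ queries, the last being its output. The rows of these gradients, and of their differences, are orthogonal, so the row lengths are the singular values. Since $\|\cdot\|_{\infty,2}\le\|\cdot\|_{S_\infty}$, the spectral version follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
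Let $\|\cdot\|_\circ$ be $\|\cdot\|_{p,2}$ or $\|\cdot\|_{S_p}$. Both norms satisfy
\[
\|Y+Y'\|_\circ^p+\|Y-Y'\|_\circ^p\le2\|Y\|_\circ^p+2\|Y'\|_\circ^p.
\]
For the first, apply the parallelogram law to each row and use the concavity and subadditivity of $t\mapsto t^{p/2}$. For the second, this is the Clarkson--McCarthy inequality \cite{mccarthy}. By induction, $\E\|\sum_i\pm Y_i\|_\circ^p\le\sum_i\|Y_i\|_\circ^p$ for independent uniform signs. Symmetrization and Jensen's inequality now give \eqref{eq:noise} with $\gamma=(p-1)/p$ and with $2\sigma$ in place of $\sigma$.

Run the algorithm of Appendix~\ref{app:notation} with these parameters and $\cL=L_{\infty,2}\|\cdot\|_{\infty,2}^2$, or its spectral version. The case $T<34$ follows from \eqref{eq:gap}. Otherwise let $\rho=136\Delta/T$. The matrix $D$ in the proof of Theorem~\ref{thm:rows} has $\|D\|_\bullet\le k^\gamma$. Since $\gamma/(1+2\gamma)=\mu$,
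\[
\omega_\rho(D)\le\big(k\rho L_{\infty,2}(2\sigma/\kappa)^{1/\gamma}\big)^\mu+(\rho L_{\infty,2})^{1/2}.
\]
Lemmas~\ref{lem:whole} and \ref{lem:major} complete the proof.
\end{proof}

\section{Analysis of \textsc{RMNP} Preconditioner}\label{app:rmnp}

This section proves Theorem~\ref{thm:rmnp}. We first prescribe an iterate, a value and a gradient for each possible outcome of the noise. We then show that a smooth function fits these data, and that a small perturbation of the gradients makes the algorithm follow them.

\subsection{Notation and Construction}

The notation is local to this section. Translate so that $W_0=0$, write $L=L_F$, and put
\[
r=\Big\lfloor\frac{m-2}3\Big\rfloor\ge\frac m7,\qquad \ell=\frac{100\epsilon}{rL},\qquad p_0=\frac{2\epsilon^2}{2\epsilon^2+r\sigma^2}.
\]
Each sample $\xi$ is a Bernoulli variable with mean $p_0$. A \emph{history} is a sequence $\nu=(k_1,\dots,k_{t-1})$ with $1\le t\le N+1$, where $k_i\in\{0,\dots,B_i\}$ is the number of ones in batch $i$. We write $\nu k$ for $\nu$ followed by $k$. There are at most $2^{T+1}$ histories.

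\paragraph{Rows.} Let $d=\lfloor n/m\rfloor$. Row $i$ of every matrix prescribed below is supported on the $i$-th block of $d$ columns, which we identify with $\R^d$. Fix a unit vector $e$ and orthonormal vectors $c_1,c_1',\dots,c_N,c_N'$ in $\R^d$. Fix also a unit vector $u_\nu$ for each history, such that
\begin{equation}\label{eq:rip}
\Big\|\sum_\nu w_\nu u_\nu\Big\|_2^2\ge\frac12\sum_\nu w_\nu^2\qquad\text{whenever at most $2N$ of the $w_\nu$ are nonzero}.
\end{equation}
By the restricted isometry property \cite{baraniuk}, $H$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$ satisfy \eqref{eq:rip} with positive probability if $d\ge C_0N\log H$, for a universal $C_0$. So $n\ge CmT^2$ suffices.

Divide the rows into one \emph{signal} row, one \emph{label} row, $r$ \emph{climber} rows, $r$ \emph{marker} rows, and the remaining rows, at least $r$ in number, which we call \emph{clock} rows. For $g\in\R$, let $\Gamma(g)$ be the matrix with signal row $-\epsilon e$, climber rows $ge/r$, and all other rows zero.

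\paragraph{A tree of rays.} A ray is a copy of $[0,\infty)$ with parameter $\alpha$, a heading $s\in\{\pm1\}$ and a slope $g(\alpha)$. The root ray has $s=1$ and $g\equiv\epsilon$, and all its points are called \emph{noisy}. Any other ray is attached at a noisy point of a parent ray and has the opposite heading. If $g_0$ is the slope at the point of attachment, then
\[
g(\alpha)=\begin{cases}g_0(1-\alpha/\ell),&0<\alpha<\ell\quad(\text{\emph{quiet} points}),\\ s\epsilon\min\{1,\alpha/\ell-1\},&\alpha\ge\ell\quad(\text{\emph{noisy} points}).\end{cases}
\]
Thus $|g|\le\epsilon$, and $g$ is $(\epsilon/\ell)$-Lipschitz along the tree. We have $sg\ge0$ at noisy points and $sg\le0$ at quiet points. Define continuous functions $x,y,\varphi$ on the tree, zero at the root, by
\[
dx=d\alpha,\qquad dy=s\,d\alpha,\qquad d\varphi=g\,dy-\epsilon\,dx .
\]
The function $\varphi$ is constant on the root ray. On any other ray it is nonincreasing, and its total decrease is
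\begin{equation}\label{eq:loss}
\int_0^\infty(\epsilon-sg)\,d\alpha=\epsilon\ell+\frac{|g_0|\ell}2+\frac{\epsilon\ell}2\le2\epsilon\ell .
\end{equation}

\paragraph{Placing the histories.} We grow the tree while assigning to each history $\nu$ a point on it and a number $v_\nu$. We write $s_\nu,g_\nu,x_\nu,y_\nu,\varphi_\nu$ for the data at that point, and call $\nu$ noisy or quiet accordingly. The empty history is at the root and has $v=0$. For $\nu$ of length $t-1<N$ and $0\le k\le B_t$, set
\[
\hat g_{\nu k}=\begin{cases}g_\nu\,k/(p_0B_t),&\nu\text{ noisy},\\ g_\nu,&\nu\text{ quiet},\end{cases}
\qquad v_{\nu k}=\beta_tv_\nu+(1-\beta_t)\hat g_{\nu k}.
\]
Let $\eta_{\nu k}>0$ be the value of the step-size rule $\eta_t$ on the $t$ matrices $\Gamma(\hat g)$ along the history $\nu k$. If $s_\nu v_{\nu k}\le0$, place $\nu k$ on the same ray as $\nu$, a distance $\eta_{\nu k}$ further on. Otherwise call the step a \emph{flip}. In this case attach a new ray, named $\nu$, at the point of $\nu$, and place $\nu k$ on it at $\alpha=\eta_{\nu k}$. All flips from $\nu$ use the same new ray.

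By induction, $s_\nu v_\nu\le0$ for every history. A flip therefore requires $s_\nu\hat g_{\nu k}>0$, so it occurs only if $\nu$ is noisy and $k\ge1$. In particular, rays are attached only at noisy points. For noisy $\nu$, the number $s_\nu v_{\nu k}$ is nondecreasing in $k$. Hence there is a half-integer $h_\nu$ such that a flip occurs exactly when $k>h_\nu$.

\paragraph{Iterates and momenta.} The following table defines a direction $U_{\nu k}$ and, for $\delta>0$, a momentum $M_{\nu k}$.
\begin{center}
\begin{tabular}{lll}
\toprule
Row & $U_{\nu k}$ & $M_{\nu k}$\\
\midrule
signal & $e$ & $-\epsilon(1-\beta_1\cdots\beta_t)\,e$\\
clock & $e$ & $-\delta e$\\
climber & $s_{\nu k}\,e$ & $(v_{\nu k}-\delta s_\nu)\,e/r$\\
marker, $\nu$ noisy & $\operatorname{sign}(k-h_\nu)\,u_\nu$ & $-\delta(k-h_\nu)\,u_\nu$\\
marker, $\nu$ quiet and on the ray named $\pi$ & $u_\pi$ & $-\delta u_\pi$\\
label & $(c_t+kc_t')/\sqrt{1+k^2}$ & $-\delta(c_t+kc_t')$\\
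\bottomrule
\end{tabular}
\end{center}
Take $\delta$ smaller than every nonzero $|v_{\nu k}|$. Then all rows of $M_{\nu k}$ are nonzero, $M_{\nu k}$ is affine in $k$, and
\begin{equation}\label{eq:steer}
U_{\nu k}=-\RN(M_{\nu k}).
\end{equation}
Set $M_\emptyset=W_\emptyset=0$ and $W_{\nu k}=W_\nu+\eta_{\nu k}U_{\nu k}$. The signal and clock rows of $W_\nu$ equal $x_\nu e$, and its climber rows equal $y_\nu e$.

\subsection{Proof of Lemmas}

The first lemma is the extension theorem of Wells \cite{wells}. We include the convex-envelope proof of \cite{azagra}, since we also need a lower bound on the extension.

\begin{lemma}\label{lem:interp}
Suppose that finitely many triples $(W_i,\Gamma_i,\varphi_i)$ satisfy, for all $i,j$,
\begin{equation}\label{eq:wells}
\Big|\varphi_i-\varphi_j-\tfrac12\ip{\Gamma_i+\Gamma_j}{W_i-W_j}\Big|+\frac{\|\Gamma_i-\Gamma_j\|_F^2}{4L}\le\frac L4\|W_i-W_j\|_F^2 .
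\end{equation}
Then there is a function $f$ whose gradient is $L$-Lipschitz in the Frobenius norm, with $f(W_i)=\varphi_i$, $\nabla f(W_i)=\Gamma_i$, and $f\ge f_{\min}:=\min_i\big(\varphi_i-\|\Gamma_i\|_F^2/(2L)\big)$.
\end{lemma}

\begin{proof}
Let $q_i^\pm(W)=\varphi_i+\ip{\Gamma_i}{W-W_i}\pm\frac L2\|W-W_i\|_F^2$. Completing the square gives
\[
\min_W(q_i^+-q_j^-)=\varphi_i-\varphi_j-\tfrac12\ip{\Gamma_i+\Gamma_j}{W_i-W_j}-\frac{\|\Gamma_i-\Gamma_j\|_F^2}{4L}+\frac L4\|W_i-W_j\|_F^2\ge0 .
\]
Let $\psi=\frac L2\|\cdot\|_F^2$, let $\Phi$ be the convex envelope of $\min_i(q_i^++\psi)$, and put $f=\Phi-\psi$. The conjugate of $\Phi$ is a maximum of quadratics with Hessian $I/(2L)$, so it is $\frac1{2L}$-strongly convex. Hence $\nabla\Phi$ is $2L$-Lipschitz. For $E=W-W'$ and $Y=\nabla\Phi(W)-\nabla\Phi(W')$, cocoercivity gives $\|Y\|_F^2\le2L\ip YE$. This is the same as $\|Y-LE\|_F\le L\|E\|_F$, so $\nabla f$ is $L$-Lipschitz.

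The functions $q_j^-+\psi$ and $f_{\min}+\psi$ are convex and lie below $\min_i(q_i^++\psi)$, so they lie below $\Phi$. Thus $f\ge f_{\min}$ and $q_j^-\le f\le q_j^+$. The last two inequalities fix the value and the gradient at $W_j$.
\end{proof}

\begin{lemma}\label{lem:sep}
The triples $(W_\nu,\Gamma(g_\nu),\varphi_\nu)$ satisfy \eqref{eq:wells} strictly for every pair of distinct histories.
\end{lemma}

\begin{proof}
Fix $\nu\ne\nu'$ and write $x,x'$ for $x_\nu,x_{\nu'}$, and likewise for the other data. The path between the two points of the tree has a piece of length $d_0\ge0$ on the last ray visited by both histories. Its other pieces, of lengths $d_1,\dots,d_h$, are initial segments of the rays visited by exactly one of them. A history leaves such a ray only at $\alpha\ge\ell$. So at most two of $d_1,\dots,d_h$ are less than $\ell$. Define $\varrho\ge0$ by
\[
\varrho^2=(x-x')^2+(y-y')^2+\sum_{i=1}^h\min\{d_i,\ell\}^2 .
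\]

\emph{Distance between the iterates.} By the table, a marker row of $W_\nu$ is a combination $\sum_\pi w_\pi u_\pi$ with at most $N$ nonzero terms. Let $z$ be the distance that $\nu$ has traveled on the ray named $\pi$. If $\nu$ never entered this ray, then $w_\pi\le0$. If $0<z<\ell$, then $w_\pi=z$. If $z\ge\ell$, then $w_\pi\ge\ell$. The coefficients of $\nu$ and $\nu'$ for the $i$-th piece therefore differ by at least $\min\{d_i,\ell\}$. Apply \eqref{eq:rip} and add the clock and climber rows to obtain
\begin{equation}\label{eq:sep}
\|W_\nu-W_{\nu'}\|_F^2>\frac r2\varrho^2 .
\end{equation}
The inequality is strict because the label row determines the history and so contributes a positive amount.

\emph{The left side of \eqref{eq:wells}.} With $\bar g=(g+g')/2$, it equals $|\mathcal E|+(g-g')^2/(4rL)$, where
\[
\mathcal E=\varphi-\varphi'+\epsilon(x-x')-\bar g(y-y')=\int_{\nu'}^{\nu}\big(g(\cdot)-\bar g\big)\,dy .
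\]
If $\varrho<\ell$, then $d_1,\dots,d_h<\ell$, so $h\le2$. Also $d_0\le|x-x'|+\sum_{i\ge1}d_i$. By the Cauchy--Schwarz inequality, the path has length at most $|x-x'|+2\sum_{i\ge1}d_i\le3\varrho$. The Lipschitz property of the slope gives $|g-g'|\le3\epsilon\varrho/\ell$ and $|\mathcal E|\le\frac92\epsilon\varrho^2/\ell$.

If $\varrho\ge\ell$, then $|g-g'|\le2\epsilon\le2\epsilon\varrho/\ell$. Since $h\le2+\varrho^2/\ell^2$, \eqref{eq:loss} gives
\[
|\mathcal E|\le2\epsilon\ell(h+1)+2\epsilon\varrho\le10\epsilon\varrho^2/\ell .
\]

Recall that $\epsilon/\ell=rL/100$. In both cases the left side of \eqref{eq:wells} is at most $(\frac1{10}+\frac9{40000})rL\varrho^2\le rL\varrho^2/8$. By \eqref{eq:sep}, this is less than $\frac L4\|W_\nu-W_{\nu'}\|_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rmnp}}

\begin{proof}
Let $K=\lfloor\Delta/(4\epsilon\ell)\rfloor$, and let $\mathcal H$ be the set of histories with at most $K$ flips. By \eqref{eq:loss}, $\varphi_\nu\ge-\Delta/2$ on $\mathcal H$. Also $\|\Gamma(g_\nu)\|_F^2/(2L)\le\epsilon^2/L\le\Delta/4$.

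\emph{Gradients that produce the momenta.} Let $\nu$ have length $t-1<N$. Since $M_{\nu k}$ is affine in $k$, there are matrices $\Gamma_\nu^\delta$ and $Q_\nu^\delta$ such that
\[
G^\delta_{\nu k}:=\frac{M_{\nu k}-\beta_tM_\nu}{1-\beta_t}=\Gamma_\nu^\delta+\Big(\frac k{B_t}-p_0\Big)Q_\nu^\delta\qquad(0\le k\le B_t).
\]
For $\nu$ of length $N$, put $\Gamma_\nu^\delta=\Gamma(g_\nu)$ and $Q_\nu^\delta=0$. The signal row of $\Gamma_\nu^\delta$ is exactly $-\epsilon e$. As $\delta\to0$, we have $G_{\nu k}^\delta\to\Gamma(\hat g_{\nu k})$. Consequently $\Gamma_\nu^\delta\to\Gamma(g_\nu)$ and
\[
\lim_{\delta\to0}\,p_0(1-p_0)\|Q_\nu^\delta\|_F^2\le\frac{1-p_0}{p_0}\cdot\frac{\epsilon^2}r=\frac{\sigma^2}2 .
\]
Define $W_\nu^\delta$ like $W_\nu$, with the same directions, but evaluate the step-size rule on the matrices $G^\delta$. The rule is continuous, so $W_\nu^\delta\to W_\nu$.

\emph{The objective.} There are finitely many histories, and the inequalities of Lemma~\ref{lem:sep} are strict. We can therefore fix $\delta>0$ so small that the triples $(W_\nu^\delta,\Gamma_\nu^\delta,\varphi_\nu)$, $\nu\in\mathcal H$, have distinct points and satisfy \eqref{eq:wells}, and that
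\[
\varphi_\nu-\frac{\|\Gamma_\nu^\delta\|_F^2}{2L}\ge-\Delta,\qquad p_0(1-p_0)\|Q_\nu^\delta\|_F^2\le\sigma^2 .
\]
Lemma~\ref{lem:interp} gives an interpolating function $f$ with $f(0)=0$ and $f\ge-\Delta$. It satisfies Assumptions~\ref{as:lip}(a) and \ref{as:low}.

\emph{The sample losses.} Choose $\zeta>0$ such that the closed balls of radius $\zeta$ around the points $W_\nu^\delta$, $\nu\in\mathcal H$, are disjoint. Put
\[
\phi(W)=\sum_{\nu\in\mathcal H}\ip{Q_\nu^\delta}{W-W_\nu^\delta}\Big(1-\frac{\|W-W_\nu^\delta\|_F^2}{\zeta^2}\Big)_+^2,\qquad f(W;\xi)=f(W)+(\xi-p_0)\,\phi(W).
\]
In the ball around $W_\nu^\delta$, let $z=\|W-W_\nu^\delta\|_F^2/\zeta^2\in[0,1]$. There $\nabla\phi(W)$ is the image of $Q_\nu^\delta$ under a symmetric operator with eigenvalues $(1-z)^2$ and $(1-z)(1-5z)$, both in $[-1,1]$. Thus $\|\nabla\phi(W)\|_F\le\|Q_\nu^\delta\|_F$ and $\nabla\phi(W_\nu^\delta)=Q_\nu^\delta$. Outside the balls, $\nabla\phi=0$. Assumptions~\ref{as:unb} and \ref{as:var} hold everywhere.

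\emph{The run.} Suppose that, after a history $\nu\in\mathcal H$, the algorithm is at $W_\nu^\delta$ with momentum $M_\nu$. This holds at the start. A batch with $k$ ones gives the gradient $G_{\nu k}^\delta$ and hence the momentum $M_{\nu k}$. By \eqref{eq:steer}, the next iterate is $W_{\nu k}^\delta$. So, if the complete history has at most $K$ flips, the gradient at every iterate has a row of length $\epsilon$.

The number of flips is at most $\min\{N,k_1+\dots+k_N\}$, and $K+1>rL\Delta/(400\epsilon^2)$. If $N\le10^{-5}mL\Delta\epsilon^{-2}$, then $N<K+1$, and there are always at most $K$ flips. If $T\le10^{-5}m^2L\sigma^2\Delta\epsilon^{-4}$, then Markov's inequality and $m\le7r$ give
\[
\mathbb P(\text{more than $K$ flips})\le\frac{p_0T}{K+1}\le\frac{800\,T\epsilon^4}{r^2L\sigma^2\Delta}\le800\cdot49\cdot10^{-5}<\frac12 .
\]

Finally, the rows of each momentum $M=M_{\nu k}$ are nonzero and have disjoint supports. Hence $MM^\top$ is diagonal and $(MM^\top)^{-1/2}M=\RN(M)$, so exact \textsc{Muon} produces the same iterates along every history in $\mathcal H$.
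\end{proof}

\end{document}
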